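# A Cube-Root Law for the Proximal Dynamical System of Monotone Lipschitz-Type Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system $\dot x=\rho(\psi_\lambda(x)-x)$, where $\psi_\lambda$ is the proximal mapping of an equilibrium problem in a Hilbert space. The bifunction is convex and lower semicontinuous in its second variable and satisfies a Lipschitz-type condition with constant $L$. For $\gamma$-strongly monotone problems, global exponential stability was known when $\lambda<2\gamma/L^2$. We prove it when $\lambda\le\frac1{10}\gamma^{1/3}L^{-4/3}$, and show that for small $\gamma/L$ this range is optimal up to an absolute factor. For monotone problems on bounded sets and $\lambda L\le 1/10$, the worst-case asymptotic gap of the time averages is of exact order $\lambda^3$. We also construct a strictly monotone problem in the plane for which no nonconstant trajectory converges, whatever $\lambda$ and $\rho$. Finally, for any prescribed $\lambda$ and $L$, strongly monotone problems with small modulus can reproduce any Lipschitz flow in a ball, slowed down and accompanied by a rotation.

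**Keywords** Equilibrium problem · Dynamical system · Monotonicity · Global exponential stability · Lyapunov function

## 1 Introduction

Equilibrium problems (EPs) provide a common language for optimization problems, variational inequalities, saddle point problems and Nash games [1,2]. A basic way to solve them is to look for a fixed point of the proximal mapping $\psi_\lambda$, whose evaluation is one strongly convex program [3–6].

Suppose that the bifunction is strongly (pseudo-)monotone with modulus $\gamma$ and of Lipschitz type with constant $L$. Then $\psi_\lambda$ contracts the distance to the solution when $\lambda<2\gamma/L^2$ [5]. Vuong and Strodiot [7] deduced that the system $\dot x=\rho(\psi_\lambda(x)-x)$ is globally exponentially stable in the same range, with a best rate of order $\rho(\gamma/L)^2$. To the best of our knowledge, no range of larger order has been published, even for strongly monotone bifunctions. They closed their paper by proposing to relax the strong (pseudo-)monotonicity assumption.

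There are two reasons to expect that this can be done. First, for smooth strongly monotone variational inequalities, $\psi_\lambda(x)-x$ is a descent direction of a gap function for every $\lambda$ [8]. This extends to EPs under an additional condition on the gradients [9]. Second, the formal limit of the system as $\lambda\to0$ is a monotone evolution equation. Its flow is nonexpansive, and its time averages converge weakly to a solution whenever one exists [10–12].

In this paper, we determine what monotonicity gives for this system under the Lipschitz-type condition.

- In the strongly monotone case with $\gamma/L$ small, the stability threshold is of order $\gamma^{1/3}L^{-4/3}$, and the best guaranteed rate is of order $\rho(\gamma/L)^{4/3}$ (Theorem 3.1 and Corollary 5.1).
- In the monotone case on a bounded set, with $\lambda L\le1/10$, time averages solve the problem up to an asymptotic error of order $\lambda^3$, and this order is attained (Theorems 4.1 and 5.1).
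- Strong monotonicity cannot be replaced by strict monotonicity, however $\lambda$ is chosen (Theorem 5.2). The proposal of [7] therefore fails for strictly monotone, monotone and pseudo-monotone problems.
- However small $\lambda L$ is, strongly monotone problems with small enough modulus can have chaotic trajectories (Theorem 5.3).

The stability proof does not use a contraction property of $\psi_\lambda$. We integrate the bifunction along segments and show that its circulation around a triangle is bounded by a multiple of the area. Our Lyapunov function contains the integral from a resolvent point to the current state. This segment is almost tangent to the trajectory, so it sweeps little area, and this produces the exponent $1/3$. The integral is built by the sewing argument of [13], and the area bound is in the spirit of Whitney's flat cochains [14]. The use of a gap-like function as a Lyapunov function goes back to [8,9].

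Section 2 collects the tools. Stability is proved in Sect. 3, and time averages are treated in Sect. 4. Section 5 contains the sharpness results and counterexamples.

## 2 Preliminaries

Let $C$ be a closed convex subset, with more than one point, of a real Hilbert space $H$. Throughout, a *bifunction* is a map $f:C\times C\to\mathbb R$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$. The problem $EP(f,C)$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$.

The bifunction $f$ is called

(a) *$\gamma$-strongly monotone*, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;

(b) *strictly monotone*, if $f(x,y)+f(y,x)<0$ whenever $x\ne y$;

(c) *monotone*, if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(d) *$\gamma$-strongly pseudo-monotone*, if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

Here $\gamma>0$. In cases (a), (b) and (d) there is at most one solution. We use the Lipschitz-type condition of [7]:
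$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|\qquad\forall x,y,z\in C.\tag{1}$$

For $\lambda>0$, let $\psi_\lambda(x)$ be the minimizer of $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. The point $z=\psi_\lambda(x)$ is characterized by
$$\lambda\big(f(x,y)-f(x,z)\big)\ge\langle x-z,y-z\rangle\qquad\forall y\in C,\tag{2}$$
so the fixed points of $\psi_\lambda$ are the solutions of $EP(f,C)$. Given $\rho>0$, a *trajectory* is a $C^1$ curve $x:[0,\infty)\to C$ such that
$$\dot x(t)=\rho\big(\psi_\lambda(x(t))-x(t)\big).\tag{3}$$

**Remark 2.1** Taking $z=x$ in (1) shows that $\gamma\le L$ in case (a). If the gradient $\nabla_2f$ in the second variable is $L$-Lipschitz on $C\times C$, then (1) follows by integration along $[y,z]$. In that case $\psi_\lambda$ is Lipschitz by (2), and exactly one trajectory starts from each point of $C$. In general we do not discuss existence; our estimates hold for every trajectory.

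In the next three lemmas, $f$ is monotone and satisfies (1).

**Lemma 2.1** *For $x,u,y\in C$ and $z=\psi_\lambda(x)$,*
$$\lambda\big(f(u,z)-f(u,y)\big)\le\langle z-x,y-z\rangle+\lambda L\|u-x\|\big(\|x-z\|+\|u-y\|\big).\tag{4}$$
*Moreover, $\psi_\lambda$ is continuous.*

*Proof* Add (1) for the triples $(u,x,z)$ and $(x,u,y)$, and use monotonicity and (2). This gives (4). Now take $y=\psi_\lambda(u)$ and combine (4) with (2) at $u$:
$$\|y-z\|^2\le\|u-x\|\big(\|y-z\|+\lambda L\|x-z\|+\lambda L\|u-y\|\big).$$
Since $\|u-y\|\le\|u-z\|+\|z-y\|$, we get $y\to z$ as $u\to x$. ∎

**Lemma 2.2** *There is a nonexpansive map $J:C\to C$, whose fixed points are the solutions of $EP(f,C)$, such that*
$$2\lambda f(Jx,y)+\langle Jx-x,y-Jx\rangle\ge0\qquad\forall x,y\in C.\tag{5}$$
*A solution exists if $C$ is bounded or $f$ is strongly monotone.*

*Proof* By [1] and [15, Lemma 2.12], the first assertion holds for every monotone bifunction that is upper semicontinuous along segments in its first variable. Here
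$$f(x',y)\le-f(x,x')+f(x,y)+L\|x'-x\|\|x-y\|,$$
and $f(x,\cdot)$ is lower semicontinuous, so $f(\cdot,y)$ is upper semicontinuous. If $C$ is bounded, $J$ has a fixed point by Browder's theorem. If $f$ is $\gamma$-strongly monotone, (5) shows that $J$ is a contraction with factor $(1+2\lambda\gamma)^{-1}$. ∎

The next lemma replaces the product of lengths in (1) by an area.

**Lemma 2.3** *There is a function $W:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,*

(i) $W(x,y)=-W(y,x)$ *and* $|W(x,y)-f(x,y)|\le L\|x-y\|^2$;

(ii) $|W(x,y)+W(y,z)+W(z,x)|\le3L\,\mathrm{area}(x,y,z)$, *where the area is that of the triangle with vertices $x,y,z$.*

*Proof* Put $c(x,y,z)=f(x,y)+f(y,z)-f(x,z)$. Applying (1) to $(x,y,z)$, $(x,z,y)$ and $(y,x,z)$, and using monotonicity, we obtain
$$-L\|x-y\|\|y-z\|\le c(x,y,z)\le L\|x-z\|\min\{\|x-y\|,\|y-z\|\}.\tag{6}$$
For an ordered partition $x=x_0,\dots,x_N=y$ of the segment $[x,y]$, it follows that
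$$\Big|\sum_if(x_i,x_{i+1})-f(x,y)\Big|=\Big|\sum_ic(x,x_i,x_{i+1})\Big|\le L\|x-y\|^2.$$
Applying this on each piece, we see that refining a partition of mesh $h$ changes its sum by at most $Lh\|x-y\|$. Hence the sums have a limit $W(x,y)$ as the mesh tends to zero. This limit is additive along segments. It satisfies (i), because $|f(a,a')+f(a',a)|\le L\|a-a'\|^2$.

For (ii), suppose first that the triangle has a right angle at $y$. Set $x_{ik}=x+\frac iN(y-x)+\frac kN(z-y)$ and consider
$$\sum_{0\le k\le i<N}c(x_{ik},x_{i+1,k},x_{i+1,k+1})-\sum_{0\le k<i<N}c(x_{ik},x_{i,k+1},x_{i+1,k+1}).$$
The interior edges cancel, so this expression tends to $W(x,y)+W(y,z)-W(x,z)$. By (6), each of its $N^2$ terms is at most $\sqrt2L\|x-y\|\|y-z\|/N^2$ in absolute value. This proves (ii) for right triangles, since $2\sqrt2<3$.

Any nondegenerate triangle is cut into two right triangles by the altitude to its longest side. The degenerate case follows from additivity. ∎

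We call $\varphi:[0,\infty)\to\mathbb R$ *upper Lipschitz* if on each bounded interval $\varphi(t)-Kt$ is nonincreasing for some $K$. Such a function is differentiable almost everywhere, and $\varphi(T)-\varphi(0)\le\int_0^T\dot\varphi\,dt$.

## 3 Global Exponential Stability

In this section $f$ is monotone and satisfies (1), and $\lambda L\le1/10$. We write $\gamma$ for a modulus of strong monotonicity, with $\gamma=0$ if $f$ is only monotone. We fix a solution $x^*$, a trajectory $x(\cdot)$ and a number $D\ge\|x(0)-x^*\|$.

Replacing $f$ by $\lambda f$ and rescaling time, we take $\lambda=\rho=1$ in Lemma 3.1, Proposition 3.1 and the proofs of Sects. 3 and 4. The constants of $f$ then become
$$\ell=\lambda L\le\tfrac1{10},\qquad\sigma=\lambda\gamma\le\ell.$$
Define the following functions of $t$:
$$z=\psi_1(x),\qquad u=x+e^{-t}\big(z(0)-x(0)\big),\qquad w=z-u,\qquad r=\|u-x^*\|,$$
$$j=Ju,\qquad v=\tfrac12(j-u),\qquad\eta=3D^2e^{-t/2},\qquad b=\eta-f(u,z)-\|w\|^2.$$
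We work with $u$ instead of $x$ so that the constants do not depend on the size of $f$ at $x(0)$. We have $\dot u=w$ and $u(0)=z(0)$. Thus
$$u(t+h)=e^{-h}u(t)+\int_t^{t+h}e^{s-t-h}z(s)\,ds,\tag{7}$$
and $u(t)$ lies in the closed convex hull of $z([0,t])$. Inequality (5) reads
$$f(j,y)\ge-\langle v,y-j\rangle\qquad\forall y\in C.\tag{8}$$

**Lemma 3.1** *Let $M=1.1De^{t/100}$. The points $z,u,j$ lie within distance $M$ of $x^*$, and $\|x-z\|\le M$. For every $y\in C$ with $\|y-x^*\|\le M$,*
$$\langle w,u-y\rangle\le f(u,y)+b.\tag{9}$$
*Moreover,*
$$b\ge0,\qquad\langle v,v-w\rangle\le b/2,\qquad\|v\|^2\le\|w\|^2+b,\tag{10}$$
$$\frac d{dt}\frac{r^2}2\le-\sigma r^2+b,\tag{11}$$
$$\frac d{dt}\frac{r^2}2\le-\frac12\|w\|^2+\frac58\ell^2r^2+\eta.\tag{12}$$

*Proof* Let $d=z-x$. By (2), (1) and $f(z,x^*)\le0$,
$$\langle d,z-x^*\rangle\le f(x,x^*)-f(x,z)\le\ell\|d\|\|z-x^*\|.$$
Therefore $\|x-x^*\|^2\ge(1-\ell)(\|z-x^*\|^2+\|d\|^2)$, and
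$$\frac d{dt}\frac{\|x-x^*\|^2}2\le\ell\|d\|\|z-x^*\|-\|d\|^2\le\frac{\ell^2}4\|z-x^*\|^2\le\frac{\|x-x^*\|^2}{100}.$$
This gives the bounds on $z$ and $d$. The bound on $u$ follows by convexity, and the bound on $j$ by nonexpansiveness of $J$.

Since $\|u-x\|\le1.1De^{-t}$, inequality (4) yields
$$f(u,z)-f(u,y)\le\langle w,y-z\rangle+2.3M\|u-x\|\le\langle w,y-z\rangle+\eta,$$
which is (9). The choice $y=u$ gives $b\ge0$. The choice $y=j$, together with monotonicity and (8), gives
$$-2\langle w,v\rangle\le-f(j,u)+b\le-2\|v\|^2+b.$$
As $\|v\|^2-\|w\|^2\le2\langle v,v-w\rangle$, this proves (10).

The choice $y=x^*$ gives (11). Finally, by (1),
$$f(u,x^*)+b\le f(z,x^*)+\ell\|w\|(r+\|w\|)-\|w\|^2+\eta,$$
and (12) follows from $\ell\|w\|r\le\frac25\|w\|^2+\frac58\ell^2r^2$. ∎

By (11), only $b$ can prevent convergence. The following estimate is the main step. It shows that, on average, $b$ is at most of order $\ell^2\|w\|^2$.

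**Proposition 3.1** *The function $E(t)=W(j(t),u(t))$ is upper Lipschitz and satisfies*
$$0\le E\le2.4\,(b+\|w\|^2),\tag{13}$$
$$\dot E\le-0.29\,b+21\ell^2\|w\|^2+2\eta\qquad\text{a.e.}\tag{14}$$

*Proof* By Lemma 2.3(i) and (8), $E\ge2\|v\|^2-4\ell\|v\|^2\ge0$. By Lemma 2.3(i) and (9),
$$E\le-f(u,j)+4\ell\|v\|^2\le b+2\langle w,v\rangle+0.4\|v\|^2,$$
and (13) follows from (10).

Fix $t$ and $h>0$, and write $u_+=u(t+h)$ and $j_+=j(t+h)$. Lemma 2.3(ii), applied to two triangles, gives
$$E(t+h)-E(t)\le W(u,u_+)-W(j,j_+)+3\ell\big[\mathrm{area}(j,u,u_+)+\mathrm{area}(j,u_+,j_+)\big].\tag{15}$$
By (7), convexity and lower semicontinuity,
$$W(u,u_+)\le(1-e^{-h})\sup_{t\le s\le t+h}f(u,z(s))+\ell\|u_+-u\|^2.$$
Apply (4) at $x(s)$, with $u=u(t)$ and $y=z(t)$. It gives $f(u,z(s))\le f(u,z)+\omega(s,t)$, where
$$\omega(s,t)=\langle z(s)-x(s),z(t)-z(s)\rangle+\ell\|u(t)-x(s)\|\big(\|x(s)-z(s)\|+\|w(t)\|\big).$$
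The function $\omega$ is continuous, and $\omega(t,t)\le0.3M\|u-x\|\le\eta$. Also $f(u,z)\le\eta$, because $b\ge0$. Next, by (8),
$$-W(j,j_+)\le\langle v,j_+-j\rangle+\ell\|j_+-j\|^2.$$
The curves $u$ and $j$ are locally Lipschitz. Hence, on bounded intervals, the right-hand side of (15) is at most a constant times $h$. Thus $E$ is upper Lipschitz.

Now let $E$ and $j$ be differentiable at $t$, which holds for almost every $t$. Then $dj/dt=w+2\dot v$. Put $A=\|v-w\|$ and $B=\|\dot v\|$. The two areas in (15), divided by $h$, tend to the areas of the parallelograms spanned by $(v,w)$ and by $(v,w+2\dot v)$. These are at most $\|v\|A$ and $\|v\|(A+2B)$. Therefore
$$\dot E\le f(u,z)+\eta+\langle v,w\rangle+2\langle v,\dot v\rangle+6\ell\|v\|(A+B).$$
By the definition of $b$ and (10),
$$f(u,z)+\langle v,w\rangle=\eta-b+\langle v,v-w\rangle-A^2\le\eta-b/2-A^2.$$
Monotonicity and (8) at times $t$ and $t+h$ give $\langle v(t+h)-v,j_+-j\rangle\le0$. Hence $\langle\dot v,w+2\dot v\rangle\le0$, and $2\langle v,\dot v\rangle\le2AB-4B^2$. We also have the identity
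$$A^2-2AB+4B^2=\tfrac37(A+B)^2+\tfrac17(2A-5B)^2.$$
Combining these facts, we obtain
$$\dot E\le2\eta-\frac b2-\frac37(A+B)^2+6\ell\|v\|(A+B)\le2\eta-\frac b2+21\ell^2\|v\|^2.$$
Now (14) follows from (10) and $21\ell^2\le0.21$. ∎

We can now prove the main stability result.

**Theorem 3.1** *Let $f$ be $\gamma$-strongly monotone and satisfy (1), and let $x^*$ be the solution of $EP(f,C)$. If*
$$0<\lambda\le\frac{\gamma^{1/3}}{10\,L^{4/3}},$$
*then every trajectory of (3) satisfies*
$$\|x(t)-x^*\|\le18\,\|x(0)-x^*\|\,e^{-\rho\lambda\gamma t/6}\qquad\forall t\ge0.$$

*Proof* The assumption means $1000\ell^4\le\sigma$. Since $\sigma\le\ell$, it implies $\ell\le1/10$. Take $D=\|x(0)-x^*\|$ and $m=210\ell^2+12\sigma\le3.3$, and consider
$$V=(1+m)\frac{r^2}2+5E.$$
By (13),
$$r^2/2\le V\le2.15r^2+12(b+\|w\|^2).$$
Adding (11), $m$ times (12) and five times (14), we get
$$\dot V\le-\big(\sigma-\tfrac58m\ell^2\big)r^2-0.45b-6\sigma\|w\|^2+14\eta\qquad\text{a.e.}$$
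Here $\frac58m\ell^2\le132\ell^4+7.5\sigma\ell^2\le\sigma/4$, and $4\sigma\le0.4$. Consequently,
$$\dot V\le-\frac\sigma3V+14\eta\qquad\text{a.e.}$$
Since $w(0)=0$ and $b(0)=3D^2$, we have $V(0)\le39D^2$. The function $e^{\sigma t/3}V$ is upper Lipschitz, so
$$e^{\sigma t/3}V(t)\le39D^2+42D^2\int_0^\infty e^{-s/2+s/30}\,ds=129D^2.$$
It remains to note that $\|x-x^*\|\le\sqrt{2V}+1.1De^{-t}$. ∎

**Remark 3.1** The range in Theorem 3.1 is larger than $\lambda<2\gamma/L^2$ as soon as $L/\gamma\ge90$. At its endpoint the rate is $\rho(\gamma/L)^{4/3}/60$, whereas the best rate in [7] is at most $\rho(\gamma/L)^2/2$. No argument based on contractivity of $\psi_\lambda$ can reach this range. Indeed, for the variational inequality on $\mathbb C$ given by multiplication by $\gamma+i\sqrt{L^2-\gamma^2}$, the map $\psi_\lambda$ multiplies squared distances by $1-2\lambda\gamma+\lambda^2L^2$.

## 4 Error Bounds for Time Averages

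We now drop strong monotonicity and measure errors by the dual gap function
$$G(x)=\sup_{y\in C}f(y,x).$$
It is nonnegative, convex and lower semicontinuous. For monotone $f$ satisfying (1), it vanishes exactly at the solutions, by Minty's lemma [1].

**Theorem 4.1** *Let $C$ have finite diameter $D$, let $f$ be monotone and satisfy (1), and let $\lambda L\le1/10$. For a trajectory of (3) and $T>0$, put*
$$\bar u_T=\frac1T\int_0^Tx(t)\,dt+\frac{1-e^{-\rho T}}{\rho T}\big(\psi_\lambda(x(0))-x(0)\big).$$
*Then $\bar u_T\in C$ and*
$$G(\bar u_T)\le132\,D^2\Big(\frac1{\rho\lambda T}+\lambda^3L^4\Big).\tag{16}$$
*In particular, every weak cluster point $\bar x$ of the time averages of $x(\cdot)$, as $T\to\infty$, satisfies $G(\b, x)$-independent bound $G(\bar x)\le132\lambda^3L^4D^2$.*

*Proof* A solution exists by Lemma 2.2, so Sect. 3 applies. The point $\bar u_T$ is the mean of $u$ over $[0,T]$. Inequality (9) now holds for all $y\in C$, and it gives
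$$\frac d{dt}\frac{\|u-y\|^2}2\le-f(y,u)+b.$$
Let $U=\frac12\|u-y\|^2+105\ell^2r^2+5E$. Then $U\ge0$ and $U(0)\le38D^2$. By (12) and (14),
$$\dot U\le-f(y,u)+132\ell^4D^2+13\eta\qquad\text{a.e.}$$
Integration and Jensen's inequality give $Tf(y,\bar u_T)\le116D^2+132\ell^4D^2T$. Undoing the normalization yields (16). The last assertion follows from the weak lower semicontinuity of $G$. ∎

**Remark 4.1** If $\rho T\ge10^4$, the choice $\lambda=L^{-1}(\rho T)^{-1/4}$ gives $G(\bar u_T)\le264LD^2(\rho T)^{-3/4}$.

## 5 Sharpness and Counterexamples

Let $S$ be the rotation of $\mathbb R^2$ through $\pi/2$, and let $B_R$ be the closed disc of radius $R$ centered at the origin. We compute proximal points with the following elementary observation.

**(M)** If $\mu\le f(x,\cdot)$ on $C$, if $\hat y$ minimizes $\lambda\mu+\frac12\|\cdot-x\|^2$ over $C$, and if $\mu(\hat y)=f(x,\hat y)$, then $\psi_\lambda(x)=\hat y$.

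Our monotone examples are built from one bifunction. It pushes inward in a thin layer along the unit circle. The push is tilted, so it is not felt at a proximal point lying slightly ahead of $x$. Only a small outward force remains there.

Fix $R\ge2$ and $0<\delta\le1/10$, and put $c=1/(4R)$ and $\theta=\delta/(8R^2)$. Let $k:\mathbb R\to[0,1]$ be zero on $(-\infty,1-\delta^2]$, one on $[1,\infty)$, and affine in between. Let $P(s)=\int_{-\infty}^sk$. For $x=(p,q)$ and $y=(p',q')$ in $B_R\times[0,1]$, define
$$e(p)=\frac p{\max\{\|p\|,1/2\}},\qquad a(x)=1+q+c\|p\|,\qquad m_x=\frac{k(\|p\|)}{a(x)},\qquad n(x)=e(p)-\theta m_xSp,$$
$$h(x,y)=a(x)\,P\big(\langle n(x),p'\rangle\big)-P(\|p\|)\big(1+q'+c\langle e(p),p'\rangle\big).\tag{17}$$

**Lemma 5.1** *The function $h$ is a bifunction, $\nabla_2h$ is Lipschitz, and the following hold.*

(i) *$h$ is monotone.*

(ii) *$h$ satisfies (1) with constant $K/\delta$, where $K$ depends only on $R$.*

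(iii) *If $\|p\|=1$, then $h(x,y)\ge-\frac{\delta^2}2(1+q'+c\langle p,p'\rangle)$. Equality holds when $\langle p,p'\rangle\le1+\delta^2$ and $\langle Sp,p'\rangle\ge36R^2\delta$.*

(iv) *If $\|p\|\le1/2$, then $h(x,y)\ge0$. Equality holds when $\langle p,p'\rangle\le1/3$.*

*Proof* The function $P$ is convex, nonnegative and nondecreasing, with $P(1)=\delta^2/2$. Its derivative is $\delta^{-2}$-Lipschitz. Moreover, $1\le a\le9/4$, $0\le m_x\le1$ and $\|n\|\le1.1$. The first assertion, (iii) and (iv) follow directly from (17).

(i) Let $r=\|p\|$ and $r'=\|p'\|$. Let $\alpha$ be the angle from $p$ to $p'$, chosen arbitrarily if one of them is zero, and put $\chi=1-\cos\alpha$. Since $P$ is convex and nondecreasing with $P(0)=0$,
$$P(s\cos\alpha)\le(1-\chi/2)P(s)\qquad\forall s\ge0.\tag{18}$$
If $r<1/2$, then $P(r)=P(\langle n(y),p\rangle)=0$, and (18) gives
$$h(x,y)+h(y,x)\le P(r')\big(-a(x)\chi/2+cr\chi\big)\le0.$$
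By symmetry, we may therefore assume $r,r'\ge1/2$.

Put $\beta=2\theta rr'\sin\alpha$, so that $\beta^2\le\delta^2\chi/8$. Then
$$\begin{aligned}h(x,y)+h(y,x)={}&a(x)\big[P(r'-r'\chi-m_x\beta/2)-P(r')\big]\\&+a(y)\big[P(r-r\chi+m_y\beta/2)-P(r)\big]+c\chi\big(rP(r')+r'P(r)\big).\end{aligned}$$
By midpoint convexity and (18), the first bracket is at most
$$-\tfrac14\chi P(r')+\tfrac12\big[P(r'-r'\chi-m_x\beta)-P(r')\big],$$
and similarly for the second. As $cr,cr'\le1/4$, it suffices to show that
$$\Sigma:=a(x)\big[P(r'-r'\chi-m_x\beta)-P(r')\big]+a(y)\big[P(r-r\chi+m_y\beta)-P(r)\big]\le0.$$
This is clear if $|\beta|\le\chi/2$. Otherwise $\chi^2/4+\beta^2\le\delta^2\chi/4$. The two increments in the arguments of $P$ are at most
$$s_1=-m_y\chi/2-m_x\beta,\qquad s_2=-m_x\chi/2+m_y\beta.$$
Using $P(s+s')-P(s)\le k(s)s'+s'^2/(2\delta^2)$ and $a\ge1$, we obtain
$$\frac\Sigma{a(x)a(y)}\le m_ys_1+m_xs_2+\frac{s_1^2+s_2^2}{2\delta^2}=(m_x^2+m_y^2)\Big(-\frac\chi2+\frac{\chi^2/4+\beta^2}{2\delta^2}\Big)\le0.$$

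(ii) Let $z=(p'',q'')$ and $\Delta=[h(x,z)-h(x,y)]-[h(y,z)-h(y,y)]$. We show that $|\Delta|\le(K/\delta)\|x-y\|\|y-z\|$. Below, $K$ denotes various constants depending only on $R$.

If $\|p-p'\|\ge\delta$, the bound holds because $h(x,\cdot)$ and $h(y,\cdot)$ are $K$-Lipschitz.

If $\|p-p'\|<\delta$ and $\min\{r,r'\}<1/2$, then $r,r'\le0.6$ and
$$\Delta=a(x)P(\langle e(p),p''\rangle)-a(y)P(\langle e(p'),p''\rangle).$$
Thus $|\Delta|\le K\|x-y\|$. Also $\Delta=0$ unless $\|p''\|\ge0.9$, in which case $\|y-z\|\ge0.3$.

Finally, let $\|p-p'\|<\delta$ and $r,r'\ge1/2$. For $\xi\in\{x,y\}$, put
$$s_\xi=\langle n(\xi),p'\rangle,\qquad t_\xi=\langle n(\xi),p''-p'\rangle,\qquad\Lambda_\xi=P(s_\xi+t_\xi)-P(s_\xi).$$
The maps $a$, $e$ and $P(\|\cdot\|)$ are bounded and Lipschitz uniformly in $\delta$, and $|\Lambda_\xi|\le|t_\xi|\le K\|y-z\|$. Hence
$$|\Delta|\le K\|x-y\|\|y-z\|+3|\Lambda_x-\Lambda_y|,\qquad|\Lambda_x-\Lambda_y|\le|t_x-t_y|+\delta^{-2}|s_x-s_y||t_y|.$$
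The map $n$ is $(K/\delta)$-Lipschitz, so $|t_x-t_y|\le(K/\delta)\|x-y\|\|y-z\|$. Moreover,
$$|s_x-s_y|=\Big|\frac{r'}2\|e(p)-e(p')\|^2+\theta m_x\langle Sp,p'-p\rangle\Big|\le K\delta\|x-y\|.$$
This completes the proof. ∎

We identify $B_R$ with $B_R\times\{0\}$, and call the restriction of $h$ to this set its *planar version*.

**Theorem 5.1** *There is an absolute constant $c_0>0$ such that the following hold for all $\lambda,L,\rho>0$.*

(a) *If $0<\gamma\le c_0L\min\{1,\lambda L\}^3$, there is a $\gamma$-strongly monotone bifunction on $B_2$, satisfying (1), for which (3) has a nonconstant periodic trajectory.*

(b) *If $\lambda L\le1$, there is a monotone bifunction on $B_2\times[0,1]$, satisfying (1), with a trajectory whose time averages converge to a point $\bar x$ such that $G(\bar x)\ge8c_0\lambda^3L^4$.*

*Proof* Let $\gamma$ be as in (a). Take $R=2$ and
$$\tau=\tfrac13\min\{1,\lambda L\},\qquad\delta=\tau/144.\tag{19}$$
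Define
$$f(x,y)=\Big\langle\gamma p-\frac\tau\lambda Sp,\,p'-p\Big\rangle+8\gamma(q'-q)+\frac{16\gamma}{\delta^2}h(x,y).$$
This bifunction is monotone, and its restriction to $q=q'=0$ is $\gamma$-strongly monotone. It satisfies (1) with constant $\gamma+L/3+16K\gamma/\delta^3$. This is at most $L$ if $c_0$ is a sufficiently small absolute constant.

For $\|p\|=1$, Lemma 5.1(iii) gives an affine minorant of $f(x,\cdot)$ with gradient $(-\tau Sp/\lambda,0)$. It agrees with $f(x,\cdot)$ at the feasible point $(p+\tau Sp,q)$. By (M), this point is $\psi_\lambda(x)$. So each circle $\{\|p\|=1\}\times\{q\}$ carries a uniform rotation.

Restricting to $q=0$ proves (a). For (b), take $\gamma=c_0\lambda^3L^4$ and $q=1$. The averages tend to $\bar x=(0,1)$, and $G(\bar x)\ge f((0,0),\bar x)=8\gamma$. ∎

**Corollary 5.1** *Let $0<\gamma\le c_0L$. Let $\lambda^*$ be the supremum of those $\lambda$ for which all trajectories converge, for all $\gamma$-strongly monotone problems satisfying (1). Then*
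$$\tfrac1{10}\,\gamma^{1/3}L^{-4/3}\le\lambda^*\le c_0^{-1/3}\gamma^{1/3}L^{-4/3}.$$
*The best exponential rate that a single choice of $\lambda$ guarantees on this class is $\rho(\gamma/L)^{4/3}$, up to absolute factors.*

*Proof* Combine Theorems 3.1 and 5.1(a). For the upper bound on the rate, note that $f(x,y)=\gamma\langle x,y-x\rangle$ on $H$ has rate exactly $\rho\lambda\gamma$. ∎

The threshold vanishes with $\gamma$. One could still hope that each strictly monotone problem admits its own good value of $\lambda$. The next theorem excludes this.

**Theorem 5.2** *There is a strictly monotone bifunction on $C=B_1$ with Lipschitz gradient $\nabla_2f$, satisfying (1) with $L=2$ and having the unique solution $0$, such that for all $\lambda,\rho>0$ no nonconstant trajectory of (3) converges.*

*Proof* For $i\ge1$, let $r_i=2^{-i}$, $R_i=2^i$ and $\delta_i=1/(36iR_i^2)$. Let $h_i$ be the planar version of (17) with parameters $R_i,\delta_i$. Let $N_i(x)$ be $x$ minus its projection onto $B_{r_i}$. Then
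$$g_i(x,y)=h_i(x/r_i,y/r_i)+\langle N_i(x),y-x\rangle$$
is a monotone bifunction on $C$. Let $M_i$ bound $|g_i|$, $\|\nabla_2g_i\|$ and the Lipschitz constant of $\nabla_2g_i$ on $C\times C$.

Choose $\varepsilon_i>0$ inductively so that, with $\pi_i=\varepsilon_i\delta_i^2/(8r_i)$,
$$\pi_i\le\delta_i^2/i,\qquad\varepsilon_iM_i\le2^{-i},\qquad\varepsilon_iM_i\le2^{-i-1}\pi_kr_k\quad(1\le k<i).$$
Set
$$f(x,y)=-\langle Sx,y-x\rangle+\sum_{i\ge1}\varepsilon_ig_i(x,y).$$
Then $\nabla_2f$ is $2$-Lipschitz and $f(0,\cdot)=0$. The bifunction is strictly monotone, because all its terms are monotone and $\langle N_i(x)-N_i(y),x-y\rangle\to\|x-y\|^2$.

Fix $\lambda>0$, and let $\|x\|=r_k$ with $k$ large. We have $N_i(x)=0$ for $i\le k$. By Lemma 5.1(iv) for $i<k$ and Lemma 5.1(iii) for $i=k$, the function $f(x,\cdot)$ has the minorant
$$\mu(y)=\text{const}-\langle Sx+\pi_kx,y\rangle+\sum_{i>k}\varepsilon_ig_i(x,y).$$
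The last sum is convex and $(\pi_kr_k/2)$-Lipschitz in $y$. For large $k$, the point $y_0=x+\lambda Sx+\lambda\pi_kx$ lies in $C$. Hence the minimizer $\hat y$ in (M) satisfies $\|\hat y-y_0\|\le\lambda\pi_kr_k/2$. If also $k\ge\max\{2\lambda,2/\lambda\}$, it follows that
$$1+\frac{\lambda\pi_k}2\le\frac{\langle x,\hat y\rangle}{r_k^2}\le1+\delta_k^2,\qquad\frac{\langle Sx,\hat y\rangle}{r_k^2}\ge\frac\lambda2\ge36R_k^2\delta_k.$$
For $i<k$ we also have $\langle x,\hat y\rangle/r_i^2\le1/3$. The equality cases of Lemma 5.1 now give $\mu(\hat y)=f(x,\hat y)$. Thus $\psi_\lambda(x)=\hat y$, and
$$\langle\psi_\lambda(x)-x,x\rangle>0\qquad\text{whenever }\|x\|=r_k\text{ and }k\text{ is large}.$$

A nonconstant trajectory lies, at some time, outside one of these circles. By the last inequality it can never reach that circle afterwards, so it does not tend to $0$. It has no other limit, because a limit would be a fixed point of the continuous map $\psi_\lambda$. ∎

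Periodic motion is not the only obstruction to convergence.

**Theorem 5.3** *Let $\lambda,L>0$, and let $X:\mathbb R^m\to\mathbb R^m$ be Lipschitz. There are $\tau,\nu>0$ and a strongly monotone bifunction on $C=B_2\times\{\zeta\in\mathbb R^m:\|\zeta\|\le2\}$, satisfying (1), such that on the set $\{\|p\|=1,\ \|\zeta\|\le1\}$ system (3) reads*
$$\dot p=\rho\tau Sp,\qquad\dot\zeta=\rho\nu X(\zeta).$$

*Proof* Take $R=2$ and $\tau,\delta$ as in (19). Using the planar version of $h$, set
$$g(p,p')=h(p,p')+\frac{\delta^2}{16}\langle p,p'-p\rangle,\qquad\kappa(p)=\langle\nabla_2g(p,p),p\rangle.$$
Then $g$ is $(\delta^2/16)$-strongly monotone on $B_2$. Formula (17) and Lemma 5.1(iii) remain valid for all $p'\in\mathbb R^2$, and $\nabla_2g$ is Lipschitz on bounded sets. For $\|p\|=1$ we have $\kappa(p)=9/8$ and $g(p,\cdot)\ge-9\delta^2/16$, with equality under the conditions of Lemma 5.1(iii).

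For $x=(p,\zeta)$, $y=(p',\zeta')$ and $0<\varepsilon\le1$, define
$$s=\varepsilon\big\langle X(\zeta)+\tfrac89\sqrt\varepsilon\,\zeta,\ \zeta'-\zeta\big\rangle,\qquad\Phi(x,y)=g(p,p'+sp)-s\kappa(p)+\varepsilon^{3/2}\langle\zeta,\zeta'-\zeta\rangle.$$
This is a bifunction with Lipschitz $\nabla_2\Phi$. With a constant $M$ independent of $\varepsilon$,
$$|g(p,p'+sp)-g(p,p')-s\kappa(p)|\le M\varepsilon\|\zeta'-\zeta\|\big(\|p'-p\|+\varepsilon\|\zeta'-\zeta\|\big).$$
Hence
$$\Phi(x,y)+\Phi(y,x)\le-\frac{\delta^2}{16}\|p'-p\|^2+2M\varepsilon\|p'-p\|\|\zeta'-\zeta\|-(\varepsilon^{3/2}-2M\varepsilon^2)\|\zeta'-\zeta\|^2.$$
Fix $\varepsilon$ so small that this form is negative definite. For small $\beta>0$, the bifunction
$$f(x,y)=-\frac\tau\lambda\langle Sp,p'-p\rangle+\beta\Phi(x,y)$$
is strongly monotone and satisfies (1).

Let $\|p\|=1$, $\|\zeta\|\le1$ and $\nu=\frac98\lambda\beta\varepsilon$. Replacing $g$ by $-9\delta^2/16$ gives an affine minorant of $f(x,\cdot)$. For small $\beta$, its proximal point is the feasible point $\hat y=(p+\tau Sp,\ \zeta+\nu X(\zeta))$, and $|s|\le\delta^2$ at $y=\hat y$. By Lemma 5.1(iii), the minorant is exact there. Thus $\psi_\lambda(x)=\hat y$ by (M). ∎

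**Remark 5.1** For instance, $X$ may be the Lorenz field, rescaled so that its attractor lies in the unit ball and cut off outside that ball.

Our last example shows that Theorem 3.1 does not extend to strongly pseudo-monotone bifunctions, although the bounds of [7] are the same for the two classes.

**Example 5.1** Let $C=\mathbb R^2$ and $0<\delta\le1/3$. Put
$$f_1(x,y)=\langle\delta^2x-Sx,y-x\rangle,\qquad f_2(x,y)=-\langle\delta^2x+Sx,y-x\rangle-4\delta^2\|x\|^2,$$
and $f=\max\{(1+\delta)f_1,f_2\}$. We have $f_i(x,y)+f_i(y,x)\le-\delta^2\|x-y\|^2$ for $i=1,2$, and
$$f_1(x,y)+f_2(y,x)=-\delta^2(\|x\|^2+3\|y\|^2)\le-\tfrac34\delta^2\|x-y\|^2.$$
So $f_0=\max\{f_1,f_2\}$ is strongly monotone with modulus $\gamma=3\delta^2/4$. The functions $f$ and $f_0$ have the same sign, and $f\le f_0$ where they are nonpositive. Hence $f$ is $\gamma$-strongly pseudo-monotone.

To check (1), write $f=(1+\delta)f_1+g$, where
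$$g(x,y)=\max\{0,\langle Tx,y-x\rangle-4\delta^2\|x\|^2\},\qquad T=\delta S-(2+\delta)\delta^2I,\qquad\|T\|\le2\delta.$$
If $\|x-y\|\ge\delta\|x\|$, then $g(x,z)-g(x,y)\le2\|x-y\|\|y-z\|$. If both $\|x-y\|$ and $\|y-z\|$ are at most $\delta\|x\|$, then $g(x,z)=0$. If $\|x-y\|<\delta\|x\|<\|y-z\|$, then
$$g(x,z)-g(y,z)\le\|x-y\|\big(2\delta\|y-z\|+2\delta\|x\|+\tfrac{28}3\delta^2\|x\|\big)\le6\|x-y\|\|y-z\|.$$
Since $g\ge0$, the bifunction $f$ satisfies (1) with $L=8$.

For $\lambda\ge5\delta$, we have $f(x,\hat y)=f_2(x,\hat y)$ at $\hat y=x+\lambda(Sx+\delta^2x)$. By (M), system (3) is $\dot x=\rho\lambda(Sx+\delta^2x)$, so every nonzero trajectory is unbounded. For small $\delta$, the value $\lambda=5\delta$ lies in the range of Theorem 3.1.

## 6 Conclusions

For strongly monotone Lipschitz-type equilibrium problems with small $\gamma/L$, the stability threshold of the proximal dynamical system is of order $\gamma^{1/3}L^{-4/3}$. For monotone problems on bounded sets and $\lambda L\le1/10$, the same Lyapunov estimate bounds the asymptotic gap of the time averages by a multiple of $\lambda^3$, and this order is sharp. Strict monotonicity does not ensure convergence for any value of $\lambda$. These results concern the continuous system (3), and we make no claim about the efficiency of its discretizations. The numerical constants have not been optimized.

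## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
2. Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Nonlinear Programming Techniques for Equilibria. Springer, Cham (2019)
3. Antipin, A.S.: On convergence of proximal methods to fixed points of extremal mappings and estimates of their rate of convergence. Comput. Math. Math. Phys. 35, 539–551 (1995)
4. Muu, L.D., Quoc, T.D.: Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash–Cournot equilibrium model. J. Optim. Theory Appl. 142, 185–204 (2009)
5. Duc, P.M., Muu, L.D., Quy, N.V.: Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems. Pac. J. Optim. 12, 833–845 (2016)
6. Muu, L.D., Le, X.T.: On fixed point approach to equilibrium problem. arXiv:2104.13283 (2021)
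7. Vuong, P.T., Strodiot, J.J.: A dynamical system for strongly pseudo-monotone equilibrium problems. J. Optim. Theory Appl. 185, 767–784 (2020)
8. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53, 99–110 (1992)
9. Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. 27, 411–426 (2003)
10. Baillon, J.-B., Brézis, H.: Une remarque sur le comportement asymptotique des semigroupes non linéaires. Houston J. Math. 2, 5–7 (1976)
11. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. 17, 1113–1163 (2010)
12. Chbani, Z., Riahi, H.: Existence and asymptotic behaviour for solutions of dynamical equilibrium systems. Evol. Equ. Control Theory 3, 1–14 (2014)
13. Feyel, D., de La Pradelle, A.: Curvilinear integrals along enriched paths. Electron. J. Probab. 11, 860–892 (2006)
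14. Whitney, H.: Geometric Integration Theory. Princeton University Press, Princeton (1957)
15. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)

*Typographical correction.* The last sentence of Theorem 4.1 should read: "In particular, every weak cluster point $\bar x$ of the time averages of $x(\cdot)$, as $T\to\infty$, satisfies $G(\bar x)\le132\lambda^3L^4D^2$."
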